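# Admissible degrees for homogeneous invariant ellipsoids: the damping threshold $1/\sqrt2$ for single-input plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous invariant ellipsoid method turns a stabilizing linear feedback into a generalized homogeneous one with the same gain, provided that the homogeneity degree $\mu$ is close to zero. This paper determines how close it has to be for controllable single-input plants of order $n$. If all closed-loop poles have damping ratio at least $1/\sqrt2$, then every $\mu\in[-1,1/n]$ is admissible. No smaller ratio works in all dimensions. Below the threshold, the guaranteed interval of degrees has length of order $1/n$, and its end points are found asymptotically. Non-ellipsoidal homogeneous norms do not improve these asymptotics. For matched disturbances, damping above $1/\sqrt2$ and $\mu\in[-1,1/(2n)]$, the upgrade enlarges an invariant ellipsoid by a factor independent of $n$. For real poles the best such factor is $\sqrt2$.

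**Index Terms:** Homogeneous control, Invariant ellipsoid, Damping ratio, LMI

## I. Introduction

A linear controller that works on a real plant is usually the outcome of careful tuning. When faster convergence or bounded control is required, it is attractive to keep its gain and make the feedback nonlinear. It is equally desirable to keep its robustness guarantees. For persistent bounded disturbances, such guarantees are commonly given by invariant ellipsoids, which are computed from linear matrix inequalities (LMIs) [2], [3].

Generalized homogeneity [4] provides this kind of upgrade [5]. The gain is rescaled along a dilation according to the size of the state, and the homogeneity degree $\mu$ sets the strength of the effect. The value $\mu=0$ returns the linear law, and $\mu<0$ gives finite-time convergence. For an integrator chain, $\mu=-1$ gives a bounded controller of sliding mode type. Wang, Polyakov, Zheng, Ping and Boutat [1] showed that an invariant ellipsoid of the linear loop survives the upgrade if the dilation is monotone with respect to it. This always holds for $\mu$ near zero. Any other degree has to be checked on the example at hand. This raises the question studied here: *which feature of the linear design decides how large a degree it can support, and how much larger must the ellipsoid become?*

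Earlier results are of three kinds. For an arbitrary stabilizing gain, the degree is taken sufficiently small [1], [5], as in the related construction of Bhat and Bernstein [6]. If the gain is free, the relevant LMIs are always feasible [7], and a dual fact is used in dynamic high-gain design [8]. For a prescribed gain and a large degree, the closest result is due to Polyakov and Krstic [9, Theorem 1]. They proved feasibility at $\mu=-1$ when all poles coincide on the real axis. They later treated gains that leave a suitable cone invariant [10].

The main contribution of this paper is to show that the admissible degrees of a single-input loop are governed by the slope of the Bode magnitude plot of its characteristic polynomial. We prove a sufficient condition and a necessary condition in terms of this slope. At fixed damping the slope can be of order $n$, while the two conditions differ by $O(n^{1/3}\ln^{2/3}n)$. The same tools give the following results.

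- The damping ratio $1/\sqrt2$, familiar as the value at which a resonance peak disappears, is the least one that guarantees all degrees in $[-1,1/n]$ in all dimensions.
- Stability alone guarantees all these degrees if and only if $n\le3$.
- For matched disturbances, damping above the threshold and $\mu\in[-1,1/(2n)]$, the ellipsoid grows by at most a dimension-free factor. Our factor is optimal for real poles, and within $\sqrt{3/2}$ of optimal otherwise.

The negative results concern invariance of the homogeneous ball that defines the controller. They do not assert instability of the nonlinear loop.

Section II formulates the problem and Section III reduces it to linear algebra. Section IV proves the slope conditions. Section V derives the threshold and the size estimate, and discusses several inputs. Examples follow in Section VI.

*Notation:* $\|x\|_P=\sqrt{x^\top Px}$ and $\varepsilon(P)=\{x:\|x\|_P\le1\}$ for $P\succ0$; $\succ$ and $\succeq$ denote the ordering of symmetric or Hermitian matrices; $M^*$ is the conjugate transpose; $e_i$ is the $i$-th basis vector; the damping ratio of a pole $\lambda$ is $-\mathrm{Re}\,\lambda/|\lambda|$; frequency is denoted by $\xi$.

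## II. Problem statement

Consider the plant
$$\dot x=Ax+Bu+D\omega,\qquad \omega^\top Q\omega\le1, \tag{1}$$
where $x\in\mathbb R^n$, $\{A,B\}$ is controllable, $D\ne0$ and $Q\succ0$. The input $u$ is scalar, except in Section V-C. It is known [7], [1, Theorem 3.2] that there are matrices $K_0$ and $G_0$ such that $A_0=A+BK_0$ satisfies
$$A_0G_0=(G_0+I)A_0,\qquad G_0B=0. \tag{2}$$
A stabilizing linear controller is given, and we write it as $u=(K_0+K)x$. Its closed-loop matrix and characteristic polynomial are
$$F=A_0+BK,\qquad \chi(z)=\det(zI-F).$$

For $\mu\in\mathcal I_n:=[-1,1/n]$, put $G_{\mathbf d}=I+\mu G_0$ and $\mathbf d(s)=e^{sG_{\mathbf d}}$. A *homogeneous norm* is a continuous positive definite function $N$ with $N(\mathbf d(s)x)=e^sN(x)$. The upgraded controller is
$$u=K_0x+N(x)^{1+\mu}K\,\mathbf d(-\ln N(x))\,x. \tag{3}$$
For $\mu=-1$ it is discontinuous at the origin, where solutions are understood in the sense of Filippov.

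The method of [1] uses the canonical homogeneous norm $N=\|\cdot\|_{\mathbf d,P}$, whose unit ball is $\varepsilon(P)$. Here $X=P^{-1}$ must satisfy the monotonicity condition
$$G_{\mathbf d}X+XG_{\mathbf d}^\top\succ0,\qquad X\succ0. \tag{4}$$
Then $N$ is smooth away from the origin, and $\varepsilon(P)$ is called a $\mathbf d$-homogeneous ellipsoid.

**Definition 2.1.** For a given gain $K$, a degree $\mu\in\mathcal I_n$ is

- **admissible** if, for some $X=P^{-1}$ satisfying (4), the ellipsoid $\varepsilon(P)$ is invariant for (1), (3) with $N=\|\cdot\|_{\mathbf d,P}$;
- **weakly admissible** if, for some homogeneous norm $N$, the ball $\{N\le1\}$ is invariant for (1), (3) with $\omega=0$.

Admissible degrees are weakly admissible. Our aim is to describe both sets in terms of $\chi$, and to compare the resulting ellipsoids with those of the linear loop.

## III. Preliminaries: canonical form and invariance

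### A. Canonical coordinates

Induction in (2) gives
$$G_0A_0^jB=-jA_0^jB,\qquad j\ge0. \tag{5}$$
For one input, the vectors $A_0^{n-1}B,\dots,A_0B,B$ form an eigenbasis of $G_0$. Since $-n$ is not an eigenvalue, $A_0^nB=0$. In this basis $A_0$ is the upper shift matrix, $B=e_n$, and
$$G_0=\mathrm{diag}(1-n,\dots,-1,0),\qquad (zI-F)^{-1}B=\frac{v(z)}{\chi(z)},\qquad \chi(z)=z^n-Kv(z), \tag{6}$$
where $v(z)=(1,z,\dots,z^{n-1})^\top$. All single-input proofs use these coordinates.

### B. Invariance conditions

The first lemma is essentially contained in [1]–[3].

**Lemma 3.1.**

1) *The ellipsoid $\varepsilon(X^{-1})$ is invariant for the linear loop if and only if, for some $\beta>0$,*
$$FX+XF^\top+\beta X+\beta^{-1}DQ^{-1}D^\top\preceq0. \tag{7}$$
*Under (4), the same is true for the loop (1), (3) with $N=\|\cdot\|_{\mathbf d,X^{-1}}$.*

2) *A degree is admissible if and only if some $X$ satisfies (4) and $FX+XF^\top\preceq0$. If one $X$ does so on a compact interval of degrees, then one invariant ellipsoid serves the whole interval.*

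**Proof.** 1) Let $P=X^{-1}$. On the boundary of $\varepsilon(P)$ both vector fields equal $Fx+D\omega$, and near it they are Lipschitz. Hence invariance means that $x^\top P(Fx+D\omega)\le0$ for $\|x\|_P=1$ and $\|\omega\|_Q\le1$. By scaling, this is the same inequality for all $\|\omega\|_Q\le\|x\|_P$. By Lemma A.1 it is equivalent to
$$2x^\top P(Fx+D\omega)\le\beta\big(\|\omega\|_Q^2-\|x\|_P^2\big)\quad\text{for all }x,\omega, \tag{8}$$
with some $\beta\ge0$. Since $D\neq0$, we have $\beta>0$, and a Schur complement turns (8) into (7).

2) Necessity follows from 1). For sufficiency, let $X_1\succ0$ solve $FX_1+X_1F^\top=-I$. For small $\delta>0$, the matrix $X+\delta X_1$ satisfies (4) on the whole interval, and it satisfies the Lyapunov inequality strictly. A large multiple of it then satisfies (7) with a small $\beta$. ∎

In particular, admissibility does not depend on $D$ or $Q$. The next lemma uses the convexification argument familiar from switched linear systems.

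**Lemma 3.2.** *If $\mu$ is weakly admissible, there is a norm on $\mathbb C^n$ in which $\|e^{tF}\|\le1$ and $\|\mathbf d(-t)\|\le1$ for all $t\ge0$.*

**Proof.** The ball $\mathcal B=\{N\le1\}$ is a compact neighborhood of the origin, and $\mathbf d(-t)\mathcal B\subset\mathcal B$. The closed-loop field is continuous near $\partial\mathcal B$ and equals $Fx$ on it. Both directions of Lemma A.2 together give $e^{tF}\mathcal B\subset\mathcal B$. Take the complex absolutely convex hull of $\mathcal B$ as the unit ball. ∎

## IV. Admissible degrees and the Bode slope

Let
$$\sigma(\xi)=\xi\frac{d}{d\xi}\ln|\chi(i\xi)|$$
be the slope of the magnitude plot in logarithmic scales. It is even, vanishes at $\xi=0$ and tends to $n$ at infinity. Define
$$\begin{aligned}
\ell_\mu&=1/|\mu|,& E_\mu&=\sup\sigma-n&&\text{if }\mu<0,\\
\ell_\mu&=1/\mu-n+1,& E_\mu&=-\inf\sigma&&\text{if }\mu>0.
\end{aligned}$$
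Thus $E_\mu\ge0$ measures how far the slope leaves $[0,n]$. The number $\ell_\mu$ is the smallest dilation weight divided by $|\mu|$, and $\ell_\mu\ge1$ on $\mathcal I_n\setminus\{0\}$.

### A. A Gramian estimate

For $\eta\ge0$ such that $F+\eta I$ is Hurwitz, set
$$W_\eta=\int_0^\infty e^{2\eta t}e^{tF}BB^\top e^{tF^\top}dt\succ0.$$
On the line $z=-\eta+i\xi$, put
$$\sigma_\eta(\xi)=\xi\,\partial_\xi\ln|\chi(z)|,\qquad \nu_\eta(\xi)=\mathrm{Re}\frac{\chi'(z)}{\chi(z)}.$$

**Lemma 4.1.** *If $\underline\sigma\le\sigma_\eta-\eta\nu_\eta$ and $\sigma_\eta+\eta\nu_\eta\le\overline\sigma$ for all $\xi\in\mathbb R$, then*
$$(2\underline\sigma-2n+1)W_\eta\preceq G_0W_\eta+W_\eta G_0^\top\preceq(2\overline\sigma-2n+1)W_\eta .$$

**Proof.** Identify $q\in\mathbb R^n$ with the polynomial $q(z)=q^\top v(z)$. Then $f=q/\chi$ is the Laplace transform of $y(t)=q^\top e^{tF}B$. Write $\langle\cdot\rangle=\frac1{2\pi}\int_{\mathbb R}\cdot\,d\xi$ for integration along the line. Parseval's identity gives $q^\top W_\eta q=\langle|f|^2\rangle$.

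By (6), the vector $G_0^\top q$ corresponds to the polynomial $zq'(z)-(n-1)q(z)$. On the line,
$$\mathrm{Re}(zq'\bar q)=\tfrac{\xi}{2}\,\partial_\xi|q|^2-\eta\,\mathrm{Re}(q'\bar q).$$
Divide by $|\chi|^2$ and integrate the first term by parts. There is no boundary term, because $\xi|f|^2\to0$. We obtain
$$q^\top G_0W_\eta q=\big\langle(\sigma_\eta-n+\tfrac12)|f|^2\big\rangle-\eta J(q),\qquad J(q)=\Big\langle\frac{\mathrm{Re}(q'\bar q)}{|\chi|^2}\Big\rangle. \tag{9}$$

It remains to prove the Bernstein-type inequality $|J(q)|\le\langle\nu_\eta|f|^2\rangle$. Since $q'/\chi=f'+f\chi'/\chi$, Parseval's identity gives
$$J(q)=\langle\nu_\eta|f|^2\rangle-\int_0^\infty te^{2\eta t}y(t)^2dt\le\langle\nu_\eta|f|^2\rangle .$$
Replacing $q(z)$ by $q(-2\eta-z)$ preserves $|f|$ on the line and changes the sign of $J$. This proves the inequality, and (9) gives the claim. ∎

### B. A trace identity

For $h>0$, define
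$$\rho_h(z)=e^{-nh}\left|\frac{\chi(e^hz)}{\chi(z)}\right|\ \text{ if }\mu<0,\qquad \rho_h(z)=\left|\frac{\chi(e^{-h}z)}{\chi(z)}\right|\ \text{ if }\mu>0 .$$

**Lemma 4.2.** *Let $\mu\ne0$ and $\eta\ge0$. Suppose that some norm on $\mathbb C^n$ satisfies $\|e^{tF}\|\le e^{-\eta t}$ and $\|\mathbf d(-t)\|\le1$ for $t\ge0$. Then, for $h>0$ and $\mathrm{Re}\,z>-\eta$,*
$$\rho_h(z)\le1+nh\,e^{\ell_\mu h}\Big(1+\frac{|z|}{\mathrm{Re}\,z+\eta}\Big). \tag{10}$$

**Proof.** For $\theta>0$, let $T=\theta^{-G_0}=\mathrm{diag}(\theta^{n-1},\dots,\theta,1)$. Then $TA_0=\theta A_0T$ and $TB=B$, so
$$TF-\theta FT=B(K-\theta KT).$$
By (6), we also have $\theta^n\chi(z/\theta)-\chi(z)=(K-\theta KT)v(z)$. Multiply the displayed identity by $(zI-F)^{-1}$ and take the trace. Since $F$ commutes with its resolvent,
$$\frac{\theta^n\chi(z/\theta)}{\chi(z)}=1+(1-\theta)\,\mathrm{tr}\big[TF(zI-F)^{-1}\big]. \tag{11}$$

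Every operator norm satisfies $|\mathrm{tr}\,M|\le n\|M\|$. The Laplace representation of the resolvent gives
$$\|F(zI-F)^{-1}\|=\|z(zI-F)^{-1}-I\|\le1+\frac{|z|}{\mathrm{Re}\,z+\eta}.$$
Choose $t=h/|\mu|$ and $\theta=e^{\mu t}$. Then $T=e^t\mathbf d(-t)$, so $\|T\|\le e^{h/|\mu|}$. For $\mu<0$, inequality (10) follows from (11) and $1-e^{-h}\le h$. For $\mu>0$, it follows in the same way after dividing (11) by $\theta^n$. ∎

The right-hand side of (10) contains no constant that depends on the norm. This is why it applies to all homogeneous balls at once.

### C. The slope conditions

**Theorem 4.1.** *Let the plant have one input, and let $\mu\in\mathcal I_n\setminus\{0\}$.*

1) *If $\ell_\mu>E_\mu+\frac12$, then $\mu$ is admissible, and $X=W_0$ satisfies (4).*

2) *Let $n\ge2$, and let all poles have damping ratio at least $\zeta\in(0,1]$. If $\mu$ is weakly admissible, then*
$$\ell_\mu\ge E_\mu-\frac4\zeta\,(n\ln^2n)^{1/3}.$$

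**Proof.** *Sufficiency.* Lemma 4.1 with $\eta=0$ gives, for either sign of $\mu$,
$$G_{\mathbf d}W_0+W_0G_{\mathbf d}^\top\succeq2|\mu|\big(\ell_\mu-E_\mu-\tfrac12\big)W_0\succ0 .$$
Since $FW_0+W_0F^\top=-BB^\top$, Lemma 3.1 applies.

*Necessity.* By Lemma 3.2, inequality (10) holds with $\eta=0$. We apply it on a ray close to the imaginary axis.

Let $\lambda_1,\dots,\lambda_n$ be the poles. For $z=ie^w$, put
$$g(w)=\frac{z\chi'(z)}{\chi(z)}=\sum_jg_j(w),\qquad g_j=\frac z{z-\lambda_j}.$$
For real $w$ we have $\mathrm{Re}\,g(w)=\sigma(e^w)$. If $\mathrm{Re}\,z\ge0$, the angle between $z$ and $\lambda_j$ is at least $\arcsin\zeta$. Hence $|z-\lambda_j|\ge\zeta\max(|z|,|\lambda_j|)$, so both $|g_j|$ and $|1-g_j|$ are at most $1/\zeta$. From $g_j'=g_j(1-g_j)$ we derive
$$|g'|\le n/\zeta^2,\qquad |g''|\le2n/\zeta^3\qquad\text{for }\mathrm{Re}\,z\ge0.$$

Fix $w_0\in\mathbb R$ and $\phi\in(0,\frac12]$. Let $\bar g$ be the mean of $\mathrm{Re}\,g(s-i\phi)$ over $|s-w_0|\le h/2$. The derivative bounds and the midpoint rule give
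$$|\bar g-\sigma(e^{w_0})|\le\frac{n\phi}{\zeta^2}+\frac{nh^2}{12\zeta^3}. \tag{12}$$
The function $\mathrm{Re}\,g(s-i\phi)$ is the $s$-derivative of $\ln|\chi(ie^{s-i\phi})|$. For $\mu<0$, take $z$ at the left end of the interval, so that $\ln\rho_h(z)=h(\bar g-n)$. For $\mu>0$, take $z$ at the right end, so that $\ln\rho_h(z)=-h\bar g$. In both cases $|z|/\mathrm{Re}\,z=1/\sin\phi$.

Choose $\phi=\zeta/n$ and $h=3\zeta(\ln n/n)^{1/3}\le2.15\,\zeta$. Then $1+1/\sin\phi\le3n/\zeta$, and (10) gives
$$\rho_h(z)\le7n^2e^{\ell_\mu h}\le n^5e^{\ell_\mu h}.$$
Combine this with (12) and optimize over $w_0$. With $L=(n\ln^2n)^{1/3}>0.98$,
$$E_\mu\le\ell_\mu+\frac{n\phi}{\zeta^2}+\frac{nh^2}{12\zeta^3}+\frac{5\ln n}h=\ell_\mu+\frac1\zeta\Big(1+\frac34L+\frac53L\Big)\le\ell_\mu+\frac{4L}\zeta .\qquad∎$$

**Corollary 4.1.**

1) *If $0\le\sigma\le n$, then all degrees in $\mathcal I_n$ are admissible with a common ellipsoid. This holds whenever $|\chi(i\xi)|^2$ has nonnegative coefficients as a polynomial in $\xi$.*

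2) *Let $\psi$ be a real monic Hurwitz polynomial, and let $\mu\in[-1,0)$. Then $\mu$ is admissible for $\chi=\psi^k$ for every $k\ge1$ if and only if $|\psi(i\xi)|/\xi^{\deg\psi}$ is nonincreasing on $\xi>0$. The same is true for weak admissibility.*

**Proof.** 1) Here $E_\mu=0$ and $\ell_\mu\ge1$, so $W_0$ serves all degrees. If the coefficients are nonnegative, then $\sigma$ is a weighted mean of $0,1,\dots,n$.

2) The monotonicity means that $E_\mu(\psi)=0$. Since $E_\mu(\psi^k)=kE_\mu(\psi)$ and the damping does not depend on $k$, both directions follow from Theorem 4.1. ∎

Part 1) covers Butterworth polynomials. By Kalman's return difference identity, it also covers LQ regulators of an integrator chain with diagonal state weights.

## V. Homogeneous control under a damping constraint

### A. The threshold

Let $\mathcal K_n(\zeta)$ be the set of gains whose poles all have damping ratio at least $\zeta$.

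**Theorem 5.1.** *Let the plant have one input.*

1) *For every $K\in\mathcal K_n(1/\sqrt2)$, all degrees in $[-1,1/n]$ are admissible with a common ellipsoid.*

2) *Fix $0<\zeta<1/\sqrt2$ and put*
$$c_\zeta=\frac1{4\zeta\sqrt{1-\zeta^2}}-\frac12>0.$$
*The degrees admissible for every $K\in\mathcal K_n(\zeta)$ form an interval with end points*
$$-\frac{1+o(1)}{c_\zeta\,n}\qquad\text{and}\qquad\frac{1+o(1)}{(1+c_\zeta)\,n},\qquad n\to\infty .$$
*The infimum and supremum of the degrees weakly admissible for every such $K$ have the same asymptotics.*

**Proof.** The slope $\sigma$ is additive over the factors of $\chi$. A real pole contributes a number in $[0,1]$. A factor $z^2+2\zeta'\xi_0z+\xi_0^2$ contributes
$$1+\frac{\sinh2s}{\cosh2s-c},\qquad s=\ln(\xi/\xi_0),\quad c=1-2\zeta'^2 .$$
If $\zeta'\ge1/\sqrt2$, then $c\le0$ and the contribution lies in $[0,2]$. Part 1) now follows from Corollary 4.1.

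If $0<c<1$, the fraction has extreme values $\pm(1-c^2)^{-1/2}$, attained at $\cosh2s=1/c$. The contribution therefore ranges over $[-2c_{\zeta'},\,2+2c_{\zeta'}]$. Since $c_{\zeta'}$ decreases on $(0,1/\sqrt2)$, we have $E_\mu\le c_\zeta n$ throughout $\mathcal K_n(\zeta)$. On the other hand,
$$\chi(z)=(z^2+2\zeta z+1)^{\lfloor n/2\rfloor}(z+1)^{n-2\lfloor n/2\rfloor}$$
has $E_\mu\ge c_\zeta(n-1)-1$ for both signs of $\mu$.

By Theorem 4.1, the inequality $\ell_\mu>c_\zeta n+\frac12$ makes $\mu$ admissible for the whole class. Weak admissibility for the displayed polynomial forces $\ell_\mu\ge c_\zeta n-o(n)$. Solving for $\mu$ gives the end points. The admissible degrees form an interval because (4) is affine in $\mu$ and holds at $\mu=0$. ∎

Thus the guaranteed negative degree drops from $-1$ to order $-1/n$ as the damping crosses $1/\sqrt2$. In low dimensions, no damping assumption is needed.

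**Proposition 5.1.** *Let the plant have one input. For $n\le3$, all degrees in $\mathcal I_n$ are admissible for every stabilizing gain. For $n\ge4$, each nonzero degree fails to be weakly admissible for some stabilizing gain.*

**Proof.** Let $n\ge4$. Take $\chi=(z^2+2\zeta z+1)^2(z+1)^{n-4}$, $h=1$ and $z=i+\zeta$. As $\zeta\to0$, the left side of (10) has order $\zeta^{-2}$, while the right side with $\eta=0$ has order $\zeta^{-1}$. Lemmas 3.2 and 4.2 exclude weak admissibility for small $\zeta$.

For $n\le2$, the Gramian $W_0$ is diagonal, so it satisfies (4).

Let $n=3$. It suffices to find one matrix that works at both ends of $\mathcal I_3$. There $G_{\mathbf d}$ is proportional to $\mathrm{diag}(3,2,1)$ or $\mathrm{diag}(1,2,3)$. With $T$ as in Lemma 4.2, the substitution $F\mapsto\theta T^{-1}FT$ rescales the poles and preserves admissibility. So we may assume
$$\chi=(z+\alpha)(z^2+2\zeta z+1)=z^3+\chi_2z^2+\chi_1z+\chi_0,\qquad\alpha,\zeta>0.$$
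Put $r=1+2\zeta$. Then $\chi_1\chi_2/\chi_0=1+4\zeta^2+2\zeta(\alpha+1/\alpha)\ge r^2$.

*Case $r^2>4/3$.* Substitution into the Lyapunov equation shows that $W_0$ is a positive multiple of
$$\begin{bmatrix}\chi_2/\chi_0&0&-1\\0&1&0\\-1&0&\chi_1\end{bmatrix}.$$
At either end, (4) reduces to $12\chi_1\chi_2/\chi_0>16$, which holds.

*Case $r^2\le4/3$.* Define $P\succ0$ by
$$x^\top Px=\alpha^{-1}\big[(x_2+\alpha x_1)^2+(x_3+\alpha x_2)^2\big]+(x_3+2\zeta x_2+x_1)^2 .$$
Along $\dot x=Fx$, the bracket is the energy of a damped oscillator, and the last term decays exponentially. Hence $PF+F^\top P\preceq0$. Put $a=1+\alpha$, $b=1+1/\alpha$ and $w=\alpha+1/\alpha+4\zeta^2\ge2$. Note that $ab=a+b\ge4$. For $G=\mathrm{diag}(3,2,1)$,
$$PG+GP=\begin{bmatrix}6a&5r&4\\5r&4w&3r\\4&3r&2b\end{bmatrix}.$$
The principal block with indices $1,3$ is positive definite. Its Schur complement is
$$4w-r^2\,\frac{54a+50b-120}{12(a+b)-16}\ge8-\frac43\cdot\frac92>0 .$$
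For $G=\mathrm{diag}(1,2,3)$, exchange $a$ and $b$. Lemma 3.1 with $X=P^{-1}$ completes the proof. ∎

### B. Size of the homogeneous invariant ellipsoid

Lemma 3.1 gives no bound on the ellipsoid it constructs. We now obtain one for matched disturbances, that is, when $DQ^{-1}D^\top=\gamma BB^\top$ for some $\gamma>0$. For $1/\sqrt2<\zeta\le1$, put
$$C_\zeta=\frac{\zeta\big(3\zeta+\sqrt{8-7\zeta^2}\big)}{2(2\zeta^2-1)},\qquad \underline C_\zeta=\frac{2\zeta^2}{2\zeta^2-1}.$$
Then $\underline C_\zeta\le C_\zeta<\frac32\underline C_\zeta$ and $C_1=\underline C_1=2$. The inequality $X_h\preceq CX$ means that $\varepsilon(X_h^{-1})\subset\sqrt C\,\varepsilon(X^{-1})$.

**Theorem 5.2.** *Let the plant have one input and matched disturbances, and let $1/\sqrt2<\zeta\le1$.*

1) *Let $K\in\mathcal K_n(\zeta)$, and let $\varepsilon(X^{-1})$ be any invariant ellipsoid of the linear loop, with $\beta$ as in (7). Put*
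$$\beta_h=\beta/C_\zeta,\qquad X_h=\frac\gamma{\beta_h}W_{\beta_h/2}.$$
*Then $X_h\preceq C_\zeta X$, and $\varepsilon(X_h^{-1})$ is a $\mathbf d$-homogeneous invariant ellipsoid for every $\mu\in[-1,\frac1{2n}]$. It is also attractive if $\mu>-1$.*

2) *Fix $\mu\in[-1,0)$ and $0<C<\underline C_\zeta$. For all large $k$, the linear loop with $\chi=(z^2+2\zeta z+1)^k$ has an invariant ellipsoid $\varepsilon(X^{-1})$ such that no $\mathbf d$-homogeneous invariant ellipsoid $\varepsilon(X_h^{-1})$ for the same gain satisfies $X_h\preceq CX$.*

**Proof.** Test (7) on the left eigenvectors of $F$. By controllability, $F+\frac\beta2I$ is Hurwitz. Comparison with the Lyapunov equation then shows that every solution $X\succ0$ of (7) satisfies
$$X\succeq\frac\gamma\beta W_{\beta/2}, \tag{13}$$
and that the right-hand side solves (7) with equality.

*Upper bound.* Let $\kappa=1/C_\zeta$ and $\eta=\beta_h/2$. The matrix $X_h$ solves (7) with the parameter $\beta_h$. Since $W_\eta\preceq W_{\beta/2}$, inequality (13) gives $X_h\preceq C_\zeta X$. It remains to check (4) and attractivity.

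The number $\kappa\in(0,\frac12]$ satisfies $(1-\kappa)(1-2\kappa)=\zeta^{-2}-1$. Consider a pole $-a+ib$ and put $\delta=a-\eta$. Since $\beta<2a$, we have $\eta<\kappa a$. Therefore
$$\delta\ge\eta,\qquad \delta^2\ge\delta(\delta-\eta)\ge a^2(\zeta^{-2}-1)\ge b^2. \tag{14}$$
The contributions of this pole to $\sigma_\eta$ and $\nu_\eta$ are
$$s_b=\frac{\xi(\xi-b)}{\delta^2+(\xi-b)^2},\qquad t_b=\frac{\delta}{\delta^2+(\xi-b)^2}.$$
By (14), $0\le\eta t_b\le1$. The poles are symmetric under conjugation, so we may average over $\pm b$. With $M=\delta^2+b^2+\xi^2$, (14) gives
$$\frac{s_b+s_{-b}}2=\frac{\xi^2(\delta^2-b^2+\xi^2)}{M^2-4b^2\xi^2}\ge0,$$
$$1-\frac{s_b+s_{-b}}2-\eta\,\frac{t_b+t_{-b}}2=\frac{\big(\delta(\delta-\eta)+b^2\big)M-2b^2\xi^2}{M^2-4b^2\xi^2}\ge0 .$$
Summing over the poles, we may take $\underline\sigma=-n$ and $\overline\sigma=n$ in Lemma 4.1. Thus
$$-(4n-1)X_h\preceq G_0X_h+X_hG_0^\top\preceq X_h,$$
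which implies (4) for $-1\le\mu\le1/(2n)$.

Let $P=X_h^{-1}$, $N=\|x\|_{\mathbf d,P}$ and $\pi=\mathbf d(-\ln N)x$. By (2), $\mathbf d(-s)A_0=e^{\mu s}A_0\mathbf d(-s)$ and $\mathbf d(-s)B=e^{-s}B$. Differentiating $\|\pi\|_P=1$ and using (8) gives
$$\dot N=N^{1+\mu}\,\frac{\pi^\top P\big(F\pi+N^{-1-\mu}D\omega\big)}{\pi^\top PG_{\mathbf d}\pi}\le\frac{\beta_hN^{1+\mu}\big(N^{-2-2\mu}-1\big)}{2\pi^\top PG_{\mathbf d}\pi}.$$
The denominator is positive and bounded. For $\mu>-1$, it follows that $\limsup_{t\to\infty}N\le1$.

*Lower bound.* Let $\psi=z^2+2\zeta z+1$ and $\eta_*=\zeta-\frac1{2\zeta}$, so that $\zeta/\eta_*=\underline C_\zeta$. Choose numbers
$$\eta_*<\eta_1<\eta_2<\zeta,\qquad 0<\beta<2\zeta,\qquad \beta/(2\eta_2)>C,$$
and take $X=\frac\gamma\beta W_{\beta/2}$.

On the line $z=-\eta_1+i\xi$,
$$|\psi(z)|^2-|z|^4=4\zeta(\eta_*-\eta_1)\xi^2+\text{const}.$$
So we can fix a point $z$ on this line with $|\psi(z)|<|z|^2$. Since $e^{-2h}\psi(e^hz)\to z^2$ as $h\to\infty$, we can also fix $h$ with $e^{-2h}|\psi(e^hz)/\psi(z)|>1$. For $\chi=\psi^k$, the quantity $\rho_h(z)$ then grows exponentially in $k$. The right side of (10) with $\eta=\eta_2$ grows only linearly.

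Suppose that $X_h$ satisfies (4), and satisfies (7) with a parameter $\beta_h$. If $\beta_h\ge2\eta_2$, the Hermitian norm defined by $X_h^{-1}$ meets the assumptions of Lemma 4.2 with $\eta=\eta_2$. This is impossible for large $k$. Hence $\beta_h<2\eta_2$, and (13) gives $X_h\succeq\frac\gamma{2\eta_2}W_0$. The inequality $X_h\preceq CX$ would therefore imply
$$C\ge\frac\beta{2\eta_2}\,\sup_{y\neq0}\frac{\int_0^\infty y^2dt}{\int_0^\infty e^{\beta t}y^2dt}. \tag{15}$$
Here $y=q^\top e^{tF}B$ runs through all real solutions of $\psi(d/dt)^ky=0$.

Let $\lambda$ be a root of $\psi$. Since $\beta<2\zeta$, completeness of the Laguerre functions shows that the functions $t^je^{\lambda t}$, $j\ge0$, span a dense subspace of $L^2(e^{\beta t}dt)$. Taking real parts, we can approximate the indicator of an arbitrarily short interval starting at zero. So the supremum in (15) tends to $1$ as $k\to\infty$. This contradicts $\beta/(2\eta_2)>C$. ∎

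For real poles, then, every invariant ellipsoid of the linear loop, including a minimal one, contains a $\mathbf d$-homogeneous invariant ellipsoid after enlargement by $\sqrt2$. No smaller factor works in all dimensions.

### C. Several inputs

The sufficient condition has a matrix version. In this subsection the number of inputs is arbitrary, $K_0$ and $G_0$ are any solution of (2), and Definition 2.1 is used for all $\mu\ge-1$. Identity (5) and Lemma 3.1 remain valid. Let $S(\xi)=I+K(i\xi I-F)^{-1}B$ be the input sensitivity of the loop around $\{A_0,B\}$.

**Proposition 5.2.** *Let $\Phi=SRS^*$ for some real $R\succ0$. If*
$$(2+\mu)\Phi(\xi)-\mu\xi\Phi'(\xi)\succ0\quad\text{for all }\xi>0,$$
*then $\mu$ is admissible. In particular, if $\Phi$ is nondecreasing on $\xi>0$, every $\mu\in[-1,0]$ is admissible.*

**Proof.** By (5) and controllability, $A_0$ is nilpotent. For $\xi\neq0$, put
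$$H=(i\xi I-A_0)^{-1}B=\sum_jA_0^jB\,(i\xi)^{-j-1}.$$
Then $G_0H=H+\xi H'$ by (5). Moreover, $(i\xi I-F)^{-1}B=HS$ and $S=(I-KH)^{-1}$.

The function $\Psi=H\Phi H^*$ thus extends smoothly to $\mathbb R$ and is $O(\xi^{-2})$ at infinity. The Gramian $W=\frac1{2\pi}\int\Psi\,d\xi\succ0$ solves $FW+WF^\top=-BRB^\top$. We have
$$G_0\Psi+\Psi G_0^\top=2\Psi+\xi\Psi'-\xi H\Phi'H^*,\qquad\int\xi\Psi'\,d\xi=-\int\Psi\,d\xi.$$
Therefore
$$G_{\mathbf d}W+WG_{\mathbf d}^\top=\frac1{2\pi}\int_{\mathbb R}H\big[(2+\mu)\Phi-\mu\xi\Phi'\big]H^*d\xi .$$
By conjugation, the bracket is positive definite for $\xi<0$ too. Controllability makes the integral positive definite, and Lemma 3.1 applies. The last claim follows from $\Phi\succ0$. ∎

With several inputs and a fixed dilation, well-damped poles no longer suffice. Take $\dot x_1=x_2$, $\dot x_2=u_1$, $\dot x_3=u_2$, with $G_0=\mathrm{diag}(-1,0,0)$ and
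$$F=\begin{bmatrix}0&1&0\\c-3&0&1\\8-3c&-c&-3\end{bmatrix}.$$
Here $\chi=(z+1)^3$ for every $c$. Admissibility would make $F-G_{\mathbf d}$ Hurwitz. But $\det(G_{\mathbf d}-F)=8-\mu(4+c)$, which is negative for a suitable $c$ whenever $\mu\ne0$.

## VI. Examples

### A. Rotary inverted pendulum

The experiment in [1] upgrades the manufacturer's gain $[\,2,\ -35,\ 1.5,\ -3\,]$ to the degree $-0.7$. Take this row as the linear controller $K_0+K$. With the parameters listed in [1] and the standard expression $J_t=J_rJ_p-(m_plr)^2$, rounded arithmetic gives
$$\chi(z)\approx z^4+87.3z^3+1362z^2+7228z+11550,$$
$$|\chi(i\xi)|^2\approx\xi^8+4.9\cdot10^3\xi^6+6.2\cdot10^5\xi^4+2.1\cdot10^7\xi^2+1.3\cdot10^8 .$$
All coefficients are positive by a wide margin. By Corollary 4.1, the whole interval $[-1,1/4]$ is admissible for this model with one ellipsoid.

### B. A lightly damped loop

Let $n=4$, $\mu=-1$ and $\chi=(z^2+4z+2500)^2$, so that the damping ratio is $0.04$. With $G_{\mathbf d}=\mathrm{diag}(4,3,2,1)$,
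$$\det(zI-F+G_{\mathbf d})=z^4+18z^3+5123z^2+55370z+6390408 .$$
Its third Hurwitz minor equals $-30439912$, so $F-G_{\mathbf d}$ has an eigenvalue with positive real part. If $\mu=-1$ were weakly admissible, Lemma 3.2 and the Lie product formula would make $e^{t(F-G_{\mathbf d})}$ bounded. Hence no choice of homogeneous norm in (3) gives this stable design an invariant unit ball at degree $-1$.

## VII. Conclusion

For single-input plants, the degree to which a linear controller can be upgraded is governed by how far the Bode slope of its characteristic polynomial leaves $[0,n]$. A damping ratio of $1/\sqrt2$ guarantees the whole range $[-1,1/n]$, and it is the least ratio that does so in all dimensions. For matched disturbances, real poles and $\mu\in[-1,1/(2n)]$, the worst-case enlargement of the invariant ellipsoid over all dimensions is exactly $\sqrt2$. The exact factor for complex poles remains open, as does the true size of the gap in Theorem 4.1.

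## Appendix

**Lemma A.1** (S-lemma, see [11]). *Let $f_0$ and $f_1$ be real quadratic forms, with $f_1(y_0)<0$ for some $y_0$. Then $f_0\le0$ on $\{f_1\le0\}$ if and only if $f_0\le\beta f_1$ everywhere for some $\beta\ge0$.*

**Lemma A.2** (Nagumo, see [12]). *Let $\mathcal B$ be closed, and let $T_{\mathcal B}(x)$ be its Bouligand tangent cone. If $\mathcal B$ is invariant for $\dot x=f(x)$ and $f$ is continuous near $x\in\mathcal B$, then $f(x)\in T_{\mathcal B}(x)$. Conversely, if $f$ is locally Lipschitz and $f(x)\in T_{\mathcal B}(x)$ for all $x\in\partial\mathcal B$, then $\mathcal B$ is invariant.*
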